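\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\an}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Learning Mixtures of Ising Models\\ Using Warm Starts and Local Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a mixture of $k$ high-temperature Ising models on $n$ spins, with bounded mean local fields, can be learned to total variation error $\ep$ with $n^{O(\log^4(k/\ep))}$ time and samples. Every component has its own unknown interaction graph, and there is no separation, rank or minimum weight assumption. The result covers Dobrushin's regime, bounded-degree models up to the tree uniqueness threshold, and dense spin glasses of small spectral diameter. It also holds under misspecification, with a constant-factor oracle inequality in Hellinger distance. For statistical query algorithms, an exponent of order $\log k$ is necessary.

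The plan comes from the work of Gatmiry, Kelner and Lee on Gaussian mixtures: denoise data points to refine a set of warm starts, and describe the mixture near each warm start by a polynomial of polylogarithmic degree. Their algorithm relies on a diffusion that preserves the family of components, and the usual noising processes do not preserve Ising models. We instead denoise gradients of the pseudolikelihood, and obtain the polynomials by extrapolating along the exponential family that joins a warm start to a component.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with zero diagonal. The Ising model with interactions $J\in\mathcal S$ and field $h\in\R^n$ is
\[
p_{J,h}(x)\propto\exp\left(\tfrac12x^\top Jx+\an{h,x}\right),\qquad x\in\{\pm1\}^n.
\]
We are given independent samples from a mixture
\[
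P=\sum_{j=1}^k\alpha_j\,p_{J_j,h_j},
\]
whose weights, fields and interactions are all unknown. The task is to produce a distribution that is close to $P$ in total variation (TV) distance and from which we can draw samples.

Mixtures of graphical models describe a population made of several groups, each with its own dependence structure \cite{MJ00,AHHK12}. A single Ising model can be learned by regressing each spin on the others. In a mixture, the hidden label couples all the spins, and the union of the $k$ graphs may be complete. The components may also overlap so much that the samples cannot be clustered and the parameters cannot be identified. Polynomially many samples suffice, by a tournament over a net of parameters, but this takes time exponential in $n$. To our knowledge, it has been open whether mixtures of high-temperature models on general unknown graphs can be learned in time quasi-polynomial in $n$ and $k$. We show that they can.

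\subsection{Main results}

We express high temperature through a standard functional inequality. A distribution $p$ satisfies \emph{approximate tensorization of entropy} with constant $\kappa$ if, for every $f>0$,
\begin{equation}\label{e:at}
\Ent_p(f)\le\kappa\sum_{i=1}^n\E_p\big[\Ent_{p(\cdot\mid x_{-i})}(f)\big],
\qquad\text{where }\Ent(f)=\E[f\ln f]-\E f\,\ln\E f.
\end{equation}

\begin{assm}[High-temperature class]\label{a:class}
Fix constants $\lambda,\kappa\ge1$ and a known nonempty set $\mathcal J\subseteq\mathcal S$. Let $\omega=\sup_{J\in\mathcal J}\max_i\sum_j|J_{ij}|$. Call $p_{J,h}$ \emph{admissible} if $J\in\mathcal J$ and $\|h\|_\infty\le\lambda+\omega$. We require the following.
\begin{enumerate}
\item If $J\in\mathcal J$, then $\|J\|_{\rm op}\le\lambda$, and $sJ\in\mathcal J$ for all $s\in[0,1]$.
\item Every admissible model satisfies \eqref{e:at}.
\item Given $A\in\mathcal S$, one can find in polynomial time a matrix $J'\in\mathcal J$ with $\|J'-A\|_F\le\inf_{J\in\mathcal J}\|J-A\|_F+1$.
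\end{enumerate}
\end{assm}

The components will come from the class
\[
\mathcal P=\big\{p=p_{J,h}:\ J\in\mathcal J,\ \|\E_p[Jx+h]\|_\infty\le\lambda\big\},
\]
all of whose members are admissible. The bound on the mean local field $\E_p[Jx+h]$ follows from the usual width condition $\sum_j|J_{ij}|+|h_i|\le\lambda$. By symmetry, it also holds whenever $h=0$.

Write $H(P,Q)=\big(\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\big)^{1/2}$ for the Hellinger distance. It is an upper bound on the TV distance.

\begin{thm}\label{t:main}
Suppose Assumption~\ref{a:class} holds, $n\ge2$, and $0<\ep,\delta\le1/3$. Let $P$ be any distribution on $\{\pm1\}^n$, and let $\mathrm{opt}$ be the infimum of $H(P,P^\circ)$ over mixtures $P^\circ$ of $k$ members of $\mathcal P$. Algorithm~\ref{a:main} uses
\[
n^{O(\ln^4(k/\ep))}\cdot\poly(\ln(1/\delta))
\]
time and samples from $P$. With probability at least $1-\delta$, its output $\widehat P$ satisfies
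\[
H(P,\widehat P)\le60\,\mathrm{opt}+\ep,
\]
and can be sampled to TV error $\ep$ within the same time bound. The implied constants depend only on $\lambda$ and $\kappa$. In particular, if $P$ is a mixture of $k$ members of $\mathcal P$, then $\widehat P$ is $\ep$-close to $P$ in TV distance.
\end{thm}

\begin{algorithm}[ht]
\caption{Learning a mixture of Ising models}\label{a:main}
\begin{algorithmic}[1]
\State Set $\gamma=\Theta(\ep^2)$, $\alpha=\gamma/(8k)$, $D=\Theta(\ln^4(k/\ep))$, $\tau=n^{-\Theta(D)}$ and $M=n^{\Theta(\ln(k/\ep))}\ln(1/\delta)$.
\State Run Algorithm~\ref{a:warm} with weight $\alpha$, independently $M$ times, to get admissible models $q_1,\dots,q_M$.
\State Let $\chi(x)\in\{\pm1\}^F$ be the vector of multilinear monomials of degree at most $D$, and let $\Sigma_\ell=\E_{q_\ell}[\chi\chi^\top]$. By sampling, compute a multiple $\widehat q_\ell$ of $q_\ell$ and a matrix $\widehat\Sigma_\ell$ with
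\begin{equation}\label{e:est}
(1-\gamma)q_\ell\le\widehat q_\ell\le q_\ell,\qquad
\Sigma_\ell+\tau I\preceq\widehat\Sigma_\ell\preceq\Sigma_\ell+3\tau I.
\end{equation}
\State Draw $\Theta((MF^2+\ln(1/\delta))/\gamma^2)$ fresh samples from $P$. Maximize their average log-likelihood, to additive error $\gamma$, over
\begin{equation}\label{e:F}
\mathcal F=\Big\{\sum_{\ell=1}^M\widehat q_\ell\cdot\chi^\top B_\ell\chi\ :\ B_\ell\succeq0,\ \sum_{\ell=1}^M\tr(\widehat\Sigma_\ell B_\ell)\le1\Big\}.
\end{equation}
\State With $(\widehat B_\ell)$ the solution, output $\widehat P\propto\sum_{\ell=1}^Mq_\ell\cdot(\chi^\top\widehat B_\ell\chi+\gamma/M)$.
\end{algorithmic}
\end{algorithm}

Line 2 produces a list of candidate warm starts. For every component of non-negligible weight, some candidate is within distance $O(\ln^2(k/\ep))$ of it in parameter space. Such a candidate can still be at TV distance almost one from the component. Lines 3 and 4 close this gap by multiplying each candidate by a sum of squares of polynomials. The multipliers are found together, by one convex program.

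\begin{cor}\label{c:regimes}
Fix $\eta\in(0,1)$, $b\ge0$, and one of the following families of Ising models.
\begin{enumerate}
\item[(a)] \emph{Dobrushin's regime:} $\max_i\sum_j|J_{ij}|\le1-\eta$ and $\|h\|_\infty\le b$.
\item[(b)] \emph{Tree uniqueness:} the graph of $J$ has maximum degree at most $\Delta$, all $|J_{ij}|\le\beta$, and $\|h\|_\infty\le b$. Here $\Delta\ge2$ and $\beta$ are constants with $(\Delta-1)\tanh\beta\le1-\eta$.
\item[(c)] \emph{Small spectral diameter:} $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\eta$ and $\|\E[Jx+h]\|_\infty\le b$.
\end{enumerate}
Every mixture of $k$ models from the family can be learned to TV error $\ep$, with probability $0.99$, using $n^{O(\ln^4(k/\ep))}$ time and samples.
\end{cor}

Couplings may have either sign. With high probability, family (c) contains the zero-field Sherrington--Kirkpatrick model at any fixed inverse temperature below $1/4$, for a suitable $\eta$.

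The familiar parity example shows that statistical query algorithms cannot run in polynomial time. Let $k=2^{s-1}$ with $s\le\sqrt n$, and let $S\subseteq[n]$ have size $s$. Choose $z\in\{\pm1\}^S$ uniformly subject to $\prod_iz_i=1$. Then draw independent spins, with means $z_i/2$ on $S$ and $0$ elsewhere. This $k$-component mixture has mass function $2^{-n}(1+2^{-s}\prod_{i\in S}x_i)$. Distinct sets $S$ give mixtures at TV distance $1/(4k)$. By Parseval's identity, a query of tolerance $\xi$ distinguishes at most $\xi^{-2}$ of them from the uniform distribution. As in \cite{BFJ94}, learning to error $1/(10k)$ therefore needs $n^{\Omega(\log k)}$ queries or tolerance $n^{-\Omega(\log k)}$.

Three questions remain. We do not know whether the exponent can be lowered from $\ln^4(k/\ep)$ to $\ln(k/\ep)$. Our output is not itself a mixture of $k$ Ising models. Finally, the constants deteriorate quickly with $\lambda$ and $\kappa$, so the theorem does not address nearly frozen spins or low temperature.

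\subsection{Related work}

\paragraph{Learning Ising models.}
A single model of bounded width can be learned in polynomial time at any temperature \cite{Bre15,VMLC16,KM17}. The pseudolikelihood goes back to Besag \cite{Bes75}. Koehler, Heckett and Risteski \cite{KHR23} observed that \eqref{e:at} converts pseudolikelihood error into KL error, and we use this observation. Diakonikolas, Kane, Stewart and Sun \cite{DKSS21} learn one model in Dobrushin's regime when a small constant fraction of the data is corrupted. From the viewpoint of one of our components, almost all of the data is corrupted.

\paragraph{Mixtures of graphical models.}
Meil\u a and Jordan \cite{MJ00} fit mixtures of trees by the EM algorithm. The closest earlier guarantee we know is that of Anandkumar, Hsu, Huang and Kakade \cite{AHHK12}. They recover tree approximations of the components, under rank conditions and the assumption that the union of the graphs has sparse vertex separators. We need neither condition, and we ask for the distribution instead of its components. Koehler, Lee and Vuong \cite{KLV24} learn a single Ising model with a few outlying eigenvalues, which they analyze as a mixture of rapidly mixing models.

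When $J_j=0$ for all $j$, the components are product distributions. Feldman, O'Donnell and Servedio \cite{FOS08} learn such mixtures with exponent $O(k^3)$, and Chen and Moitra \cite{CM19} with exponent $O(k^2)$. Both allow unbounded fields. Gordon et al.\ \cite{GJMRS23} identify the components under a separation condition.

\paragraph{Mixtures of Gaussians.}
Diakonikolas and Kane \cite{DK20} learned identity-covariance mixtures in quasi-polynomial time by algebraic methods. Gatmiry, Kelner and Lee \cite{GKL25} gave the analytic approach that we build on. They approximate the score by polynomials of polylogarithmic degree around warm starts, and refine the warm starts by denoising samples as the noise level falls. They suggest that the method should extend to other families preserved by a diffusion, such as product distributions; interacting spins are not considered. Chen, Kontonis and Shah \cite{CKS24} independently used piecewise polynomial scores for well-conditioned covariances, with exponent $\poly(k/\ep)$. Recent preprints treat Gaussian location mixtures in polynomial time \cite{DD26} and fit Gaussian mixtures by positive semidefinite (PSD) models \cite{PSD26}. The class \eqref{e:F} is a PSD model in the sense of \cite{MBR20}.

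\paragraph{List-decodable estimation.}
Charikar, Steinhardt and Valiant \cite{CSV17} studied estimation when only a small fraction of the data is genuine. Higher moments give polylogarithmic error for the mean in quasi-polynomial time \cite{KS17,DKS18}. Kothari and Steinhardt \cite{KS17} showed that a Poincar\'e inequality yields sum-of-squares certificates for the moments of linear functions. We need a version of their idea for nonlinear statistics on the cube. Our Lemma~\ref{l:denoise} is a guarantee of the same kind as theirs, and we include a short proof. The use of robust mean estimates inside gradient descent is also known \cite{PSBR20}.

\subsection{Notation}

The Euclidean norm is $|\cdot|$. For a matrix--vector pair, $|(A,b)|^2=\|A\|_F^2+|b|^2$. Scalar functions act on vectors coordinatewise. Let $x^{\oplus i}$ be $x$ with spin $i$ flipped. For a scalar or vector function $f$ on a cube, put
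\[
\partial_if(x)=\tfrac12\big(f(x)-f(x^{\oplus i})\big),\qquad\Gamma(f)=\sum_i|\partial_if|^2.
\]
We identify distributions with their mass functions, so inequalities between them are pointwise. The \emph{mass} of $f\ge0$ is $\sum_xf(x)$. The distance $H$ is defined by the same formula for all nonnegative functions. Its square is jointly convex and is at most the $\ell_1$ distance.

Constants in $O(\cdot)$ may depend on $\lambda$ and $\kappa$. We count arithmetic operations, and solve convex programs to the required additive accuracy by the ellipsoid method.

\section{Proof overview}

Consider a mixture of two models, and suppose we know a model $q$ that is near the first one, $p$. The log-ratio $\phi=\ln(p/q)$ is a quadratic polynomial with small fluctuations. We can therefore hope to write $p=qe^\phi$ approximately as $q$ times a polynomial of low degree. If the second component is also near $q$, the two polynomials add, and we never have to tell the components apart. If it is far from $q$, it needs a warm start of its own. As in \cite{GKL25}, this leaves two tasks: bounding the degree, and finding the warm starts.

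\subsection{Approximating a single cluster}

We have no explicit orthogonal basis for $L^2(q)$, and the likelihood ratio has heavy tails. For example, let $q$ be uniform and let $p$ have $J_{ij}=0.9/n$ for $i\ne j$. Both models satisfy Dobrushin's condition, and their parameters are within distance one. Yet $\chi^2(p\|q)=e^{\Omega(n)}$, because doubling $J$ crosses the Curie--Weiss transition.

We therefore approximate $e^{\phi/2}$, which always has norm one in $L^2(q)$. Its Taylor polynomials can still be poor approximations. What high temperature gives is a bound on $\|e^{\zeta\phi/2}\|_{L^2(q)}$ for complex $\zeta$ whose real part lies slightly beyond $[0,1]$. A change of variable then lets us extrapolate from $\zeta=0$ to $\zeta=1$ with geometrically decreasing error. This step has the role of the higher-order smoothing in \cite{GKL25}: it makes the degree logarithmic in the accuracy. A warm start at distance $R$ needs degree $O(R^2+\ln(1/\ep))$.

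\subsection{Finding warm starts for multiple clusters}

Flipping or erasing spins turns an Ising model into a model with hidden variables. So we keep the data fixed, and refine a warm start by gradient descent on the pseudolikelihood of one component. Three ingredients make this possible.
\begin{itemize}
\item \textbf{Certified moments.} The gradient is the mean, under that component, of a computable statistic $T$. Repeated use of the Poincar\'e inequality gives a dimension-free bound on the moments of $T$, in a form that a semidefinite program can verify.
\item \textbf{Denoising.} We replace each observed value of $T$ by a weighted average of the observed values. The weights solve a convex program. For many samples from the component, the average is within $O(\ln^2(k/\ep))$ of the component's mean.
\item \textbf{Contraction.} Each step uses the average at one randomly chosen sample as its gradient. A good choice shrinks the parameter error by a constant factor, up to an additive polylogarithmic term. All $O(\ln n)$ choices are good with probability $n^{-O(\ln(k/\ep))}$.
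\end{itemize}
Most runs fail, and we do not need to recognize the ones that succeed. A useless candidate only increases the dimension of the final regression.

\section{High-temperature Ising models}

\subsection{Guarantees from approximate tensorization}

We use the following known results only to verify Assumption~\ref{a:class} in Corollary~\ref{c:regimes}.

\begin{thm}\label{t:known}
The model $p_{J,h}$ satisfies \eqref{e:at} in each of the following cases.
\begin{enumerate}
\item[(a)] $\max_i\sum_j|J_{ij}|\le1-\eta$ and $\|h\|_\infty\le b$, with $\kappa=\kappa(\eta,b)$ \cite{Mar19,GSS19}.
\item[(b)] The degrees are at most $\Delta$, $|J_{ij}|\le\beta$, $(\Delta-1)\tanh\beta\le1-\eta$ and $\|h\|_\infty\le b$, with $\kappa=\kappa(\Delta,\beta,\eta,b)$ \cite{CLV20,CLV21,BCC22}.
\item[(c)] $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\eta$ and $h$ is arbitrary, with $\kappa=1/\eta$ \cite{AJK22}.
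\end{enumerate}
\end{thm}

Part (b) combines two facts. Under any pinning, the self-avoiding walk tree \cite{Wei06,CLV20} bounds the total influence of a spin by $\sum_{l\ge1}\Delta(\Delta-1)^{l-1}\tanh^l\beta\le\Delta/\eta$. For bounded degree and bounded marginals, such a bound implies \eqref{e:at} \cite{CLV21,BCC22}.

The next lemma collects standard consequences of \eqref{e:at}. It is proved in Appendix~\ref{s:app}.

\begin{lem}\label{l:at}
Let $p=p_{J,h}$ be admissible, with mean $m$.
\begin{enumerate}
\item[(a)] Under $p$, and also under $p\otimes p$, every function $f$ satisfies $\Var f\le\kappa\,\E\,\Gamma(f)$.
\item[(b)] $\E_pe^{f-\E_pf}\le\E_pe^{8\kappa\Gamma(f)}$. In particular, $\E_pe^{\an{v,x-m}}\le e^{8\kappa|v|^2}$.
\item[(c)] For every Ising model $p'=p_{J',h'}$, we have $\KL(p'\|p)\le\frac\kappa2\E_{p'}|(J-J')x+h-h'|^2$.
\item[(d)] We can sample from $p$ to TV error $\xi$ in time $\poly(n,\ln(1/\xi))$. We can estimate its normalizing constant within a factor $1\pm\xi$, with probability $1-\delta$, in time $\poly(n,1/\xi,\ln(1/\delta))$.
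\end{enumerate}
\end{lem}

\subsection{Score computation for an Ising model}\label{s:pl}

Under $p_{J,h}$, the conditional mean of $x_i$ given the other spins is $\tanh((Jx+h)_i)$. The residual of this prediction takes the place of the score function. Put $\Lambda=1+\lambda+\lambda^2$.

\begin{lem}\label{l:lip}
Let $U(x)=\tanh(Jx+h)-x$, where $J\in\mathcal S$, $\|J\|_{\rm op}\le\lambda$ and $h\in\R^n$. For every $x$, the matrix with columns $\partial_iU(x)$ has operator norm at most $\Lambda$.
\end{lem}

\begin{proof}
Let $u=Jx+h$. Flipping spin $i$ changes $u_l$ by $-2x_iJ_{li}$. Since $|\tanh''|\le1$, Taylor's theorem shows that the matrix equals
\[
\diag(\sech^2u)\,J\diag(x)+E-\diag(x),\qquad|E_{li}|\le J_{li}^2.
\]
The absolute row and column sums of $E$ are at most $\lambda^2$. Hence $\|E\|_{\rm op}\le\lambda^2$.
\end{proof}

Fix $p=p_{J^*,h^*}\in\mathcal P$ with mean $m$. Put $g^*=J^*m+h^*$ and $\theta^*=(J^*,g^*)$. Then $\theta^*$ lies in the convex set
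\[
\mathcal D=\{(J,g)\in\mathcal S\times\R^n:\ \|J\|_{\rm op}\le\lambda,\ \|g\|_\infty\le\lambda\}.
\]
For $\theta=(J,g)\in\mathcal S\times\R^n$, define the pseudolikelihood loss
\[
\mathcal L(\theta)=\E_p\sum_{i=1}^n(\ln\cosh u_i-x_iu_i),\qquad u=J(x-m)+g.
\]
Let $\Pi$ be the orthogonal projection from $\R^{n\times n}\times\R^n$ onto $\mathcal S\times\R^n$. With $U=\tanh u-x$, we have
\begin{equation}\label{e:grad}
\nabla\mathcal L(\theta)=\Pi\big(\E_p[U(x-m)^\top],\ \E_pU\big).
\end{equation}

\begin{lem}[Curvature of the loss]\label{l:curv}
We have $\nabla\mathcal L(\theta^*)=0$, and $0\preceq\nabla^2\mathcal L\preceq\kappa I$ everywhere. On $\mathcal D$, we have $\nabla^2\mathcal L\succeq\sigma I$ for a constant $\sigma=\sigma(\lambda,\kappa)>0$.
\end{lem}

\begin{proof}
At $\theta^*$, the residual $U^*$ satisfies $\E[U_i^*\mid x_{-i}]=0$. Thus $\E U^*=0$ and $\E[U^*(x-m)^\top]$ is diagonal, so the gradient vanishes.

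The Hessian in direction $(A,b)$ is
\[
\sum_i\E[\sech^2(u_i)\,w_i^2],\qquad w_i=\an{A_i,x-m}+b_i,
\]
where $A_i$ is row $i$ of $A$. Lemma~\ref{l:at}(a) gives $\Cov(x)\preceq\kappa I$, and the upper bound follows.

For $\theta\in\mathcal D$, we have $|\E u_i|\le\lambda$ and $\Var u_i\le\kappa\lambda^2$. Hence
\begin{equation}\label{e:cheb}
\Pr(|u_i|>\lambda+y)\le\kappa\lambda^2/y^2\qquad(y>0).
\end{equation}
In particular, $\E\sech^2u_i\ge c_1$ for a constant $c_1>0$. At $\theta^*$, the diagonal entries of $-\E[U^*(x-m)^\top]$ are $\E\sech^2u_i$. By Cauchy--Schwarz and Lemmas~\ref{l:at}(a) and~\ref{l:lip},
\[
c_1|v|^2\le-\Cov(\an{v,U^*},\an{v,x})\le\sqrt\kappa\,\Lambda|v|\sqrt{\Var\an{v,x}}.
\]
So $\Cov(x)$ is bounded below by a positive constant. Consequently $\E w_i^2\ge c_2(|A_i|^2+b_i^2)$ for a constant $c_2>0$.

Lemma~\ref{l:at}(b) gives $(\E w_i^4)^{1/2}=O(|A_i|^2+b_i^2)$. Take $y$ in \eqref{e:cheb} to be a large constant. By Cauchy--Schwarz, the event $|u_i|>\lambda+y$ then contributes at most half of $\E w_i^2$. The lower bound holds with $\sigma=\frac12c_2\sech^2(\lambda+y)$.
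\end{proof}

\section{Approximating a single cluster}

\begin{df}
Let $p=p_{J,h}\in\mathcal P$ have mean $m$. An admissible model $q=p_{J',h'}$ is an \textbf{$R$-warm start} for $p$ if
\[
\|J-J'\|_F\le R\qquad\text{and}\qquad|(J-J')m+h-h'|\le R.
\]
\end{df}

Throughout this section, $q$ is an $R$-warm start for $p$ with $R\ge1$, and $\phi=\ln(p/q)$.

\subsection{Bounding the likelihood ratio}

\begin{lem}\label{l:mgf}
Let $c=1/(64\kappa\lambda)$. Then $\E_qe^{s\phi}\le e^{O(R^2)}$ for all $s\in[-c,1+c]$.
\end{lem}

\begin{proof}
Put $A=J-J'$ and $d(x)=Ax+h-h'$. Then $\|A\|_{\rm op}\le2\lambda$ and $\Gamma(\phi)=|d|^2$. For $\nu\in\{p,q\}$ with mean $m_\nu$,
\[
d=\E_\nu d+A(x-m_\nu),\qquad\E_\nu|d|^2\le|\E_\nu d|^2+\kappa R^2.
\]
Since $|\E_pd|\le R$, Lemma~\ref{l:at}(c) gives $\KL(p\|q)=O(R^2)$. The variational formula for KL divergence and Lemma~\ref{l:at}(b) give
\[
\an{v,m_p-m_q}\le\KL(p\|q)+8\kappa|v|^2\qquad\text{for all }v.
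\]
Optimizing over $v$ yields $|m_p-m_q|=O(R)$. Hence $|\E_qd|=O(R)$, and Lemma~\ref{l:at}(c) also gives $\KL(q\|p)=O(R^2)$.

Let $a=16\kappa c^2\le1$, and let $Z$ be a standard Gaussian vector. By Lemma~\ref{l:at}(b),
\[
\E_\nu e^{a|A(x-m_\nu)|^2}
=\E_Z\E_\nu e^{\sqrt{2a}\an{AZ,x-m_\nu}}
\le\E_Ze^{16\kappa a|AZ|^2}
=\det\Big(I-\frac{A^2}{8\lambda^2}\Big)^{-1/2}
\le e^{R^2}.
\]
The last step uses $-\frac12\ln(1-y)\le y$ for $0\le y\le\frac12$. Applying Lemma~\ref{l:at}(b) to $\pm c\phi$ now gives
\[
\E_\nu e^{\pm c(\phi-\E_\nu\phi)}\le\E_\nu e^{8\kappa c^2|d|^2}\le e^{|\E_\nu d|^2+R^2}=e^{O(R^2)}.
\]
We have $\E_p\phi=\KL(p\|q)$ and $-\E_q\phi=\KL(q\|p)$. So both $\E_qe^{(1+c)\phi}=\E_pe^{c\phi}$ and $\E_qe^{-c\phi}$ are at most $e^{O(R^2)}$. Convexity in $s$ covers the interval between them.
\end{proof}

\subsection{Polynomial approximation}

The next proof sums a Taylor series after a conformal change of variable. This is a classical device, also used in Barvinok's interpolation method \cite{Bar16}.

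\begin{lem}[A warm start gives a low-degree square root]\label{l:poly}
Let $0<\gamma<1$. There is a real multilinear polynomial $r$ of degree at most $D=O(R^2+\ln(1/\gamma))$ with
\[
\big\|r-\sqrt{p/q}\big\|_{L^2(q)}\le\gamma.
\]
The sum of the squares of its coefficients is at most $n^{O(D)}$.
\end{lem}

\begin{proof}
Take $c$ from Lemma~\ref{l:mgf}, put $a=1/(1+2c)$, and define
\[
\zeta(z)=\frac12+\frac1{2a}\cdot\frac{z-a}{1-az}=\frac{(1-a^2)z}{2a(1-az)}.
\]
This function is analytic for $|z|<1/a$. It maps the unit circle to the circle with center $\frac12$ and radius $\frac12+c$. Moreover, $\zeta(0)=0$ and $\zeta(z_1)=1$, where $z_1=2a/(1+a^2)$ is a constant less than one.

For each $x$, expand
\[
e^{\zeta(z)\phi(x)/2}=\sum_{l\ge0}r_l(x)z^l.
\]
Because $\zeta(0)=0$, the coefficient $r_l$ is a real polynomial of degree at most $l$ in $\phi$. It therefore has degree at most $2l$ in $x$. Cauchy's formula and Lemma~\ref{l:mgf} give
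\[
\|r_l\|_{L^2(q)}\le\max_{|z|=1}\big(\E_qe^{\phi\,\mathrm{Re}\,\zeta(z)}\big)^{1/2}\le e^{O(R^2)}.
\]
Let $r=\sum_{l\le D/2}r_lz_1^l$. The full series at $z_1$ equals $\sqrt{p/q}$, so the error is at most $e^{O(R^2)}z_1^{D/2}/(1-z_1)$. This is at most $\gamma$ for the stated $D$.

It remains to bound the coefficients. Since $\omega\le\lambda\sqrt n$, admissibility gives $|\phi|\le b:=10\lambda n^{3/2}$ everywhere. On the circle $|z|=1/b$ we have $|\zeta(z)|\le2/b$. Cauchy's formula on this circle gives $|r_l(x)|\le eb^l$, so $\max_x|r(x)|\le n^{O(D)}$. Parseval's identity under the uniform measure finishes the proof.
\end{proof}

\section{From one to multiple clusters}

By Lemma~\ref{l:poly}, the class \eqref{e:F} contains a good approximation of the mixture once every significant component has a warm start. We first show how to find such an approximation, and then construct the warm starts.

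\subsection{Fitting the local polynomials}

Maximum likelihood over a convex class is robust in Hellinger distance \cite{vdG00,BB18}. We give a proof of the form we need. It requires no lower bound on the densities, so components without a warm start do little harm.

\begin{lem}\label{l:fit}
Let $\mathcal F$ be a convex set of nonnegative functions of mass at most one, lying in a linear space of dimension $V$. Suppose it contains a strictly positive function, and let $f^*\in\mathcal F$ have mass at least $1-\gamma$. Let $\widehat f\in\mathcal F$ maximize, to additive error $\gamma$, the average log-likelihood of at least $C(V+\ln(1/\delta))/\gamma^2$ samples from $P$, where $C$ is a universal constant. With probability at least $1-\delta$,
\[
H(P,\widehat f)\le6H(P,f^*)+3\sqrt\gamma.
\]
\end{lem}

\begin{proof}
Let $\psi=(f^*-\widehat f)/(f^*+\widehat f)$, with $\psi=-1$ where both functions vanish. Compare $\widehat f$ with $(\widehat f+f^*)/2\in\mathcal F$, and use $\ln y\ge1-1/y$. This shows that the empirical mean of $\psi$ is at most $\gamma$.

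For $s\in[-1,1)$, the set $\{\psi>s\}$ equals $\{(1-s)f^*-(1+s)\widehat f>0\}$. Positivity sets of functions in a $V$-dimensional space have VC dimension at most $V$. Apply the VC theorem and integrate over $s$. With probability at least $1-\delta$, we get $\E_P\psi\le2\gamma$.

Let $S^2=\sum_x(f^*+\widehat f)\psi^2$ and $e=H(P,f^*)$. Then
\[
\sum_xf^*\psi=\tfrac12S^2+\tfrac12\sum_x(f^*-\widehat f)\ge\tfrac12S^2-\tfrac12\gamma.
\]
Writing $P-f^*=(\sqrt P-\sqrt{f^*})^2+2\sqrt{f^*}(\sqrt P-\sqrt{f^*})$ gives
\[
\Big|\sum_x(P-f^*)\psi\Big|\le e^2+2eS.
\]
Together these imply $S^2\le5\gamma+2e^2+4eS$, and hence $S\le5e+3\sqrt\gamma$. Finally, $H(f^*,\widehat f)\le S$, and the triangle inequality gives the claim.
\end{proof}

\subsection{Certified moment bounds}

For polynomials in a formal variable $v$, write $a\preceq b$ if $b-a$ is a sum of squares. If $0\preceq a\preceq a'$ and $0\preceq b\preceq b'$, then $ab\preceq a'b'$. For quadratic forms, and for homogeneous polynomials in two variables, $\preceq$ agrees with the pointwise order.

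Let $a$ be a nonnegative quadratic form in $v$ whose coefficients are functions of a random point of a cube. Define $[a]_t$ to be the least $K\ge0$ such that
\[
\E a^t\preceq K^t|v|^{2t}.
\]
The least value exists because the cone of sums of squares of a given degree is closed.

\begin{lem}\label{l:holder}
For two such forms and $0\le j\le t$,
\[
\E[a^jb^{t-j}]\preceq[a]_t^j[b]_t^{t-j}|v|^{2t}
\qquad\text{and}\qquad[a+b]_t\le[a]_t+[b]_t.
\]
\end{lem}

\begin{proof}
The sequence $a^jb^{t-j}$ has second differences $(a-b)^2a^{j-1}b^{t-j-1}\succeq0$. It therefore lies below its chord:
\[
a^jb^{t-j}\preceq\tfrac jt\,a^t+(1-\tfrac jt)\,b^t.
\]
Apply this to $a/[a]_t$ and $b/[b]_t$ and take expectations. If a denominator is zero, the corresponding form vanishes almost surely and the claim is immediate. The second inequality follows from the first by the binomial theorem.
\end{proof}

The next lemma is a discrete, vector-valued, sum-of-squares version of the moment recursion of Aida and Stroock \cite{AS94}; compare \cite{KS17}.

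\begin{lem}\label{l:sos}
Let $y$ be a random point of a cube whose law satisfies $\Var F\le\kappa\,\E\,\Gamma(F)$ for all $F$. Let $f(v;y)$ be vector-valued and linear in $v$, with $\E f=0$. Let $t$ be a power of two, and suppose $[\Gamma(f)]_s\le G$ for all powers of two $s\le t$. Then
\[
[\,|f|^2\,]_t\le16\kappa t^2G.
\]
\end{lem}

\begin{proof}
If $F(v;y)$ is a polynomial in $v$, then
\begin{equation}\label{e:sospi}
\Var F\preceq\kappa\,\E\,\Gamma(F).
\end{equation}
To see this, replace the monomials in $v$ by independent real variables. The difference of the two sides becomes a nonnegative quadratic form in those variables, so it is a sum of squares. Summing \eqref{e:sospi} over the coordinates of $f$ proves the case $t=1$.

Now let $t=2s$, and assume the result for $s$. Put
\[
a=|f(y)|^2,\qquad a_i=|f(y^{\oplus i})|^2,\qquad b=(1+1/t)a+8t\,\Gamma(f).
\]
Since $f(y^{\oplus i})=f(y)-2\partial_if(y)$, we have $a\preceq b$ and $a_i\preceq b$. By Lagrange's identity,
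\[
(a-a_i)^2=\an{2\partial_if,\ f(y)+f(y^{\oplus i})}^2\preceq16|\partial_if|^2\,b.
\]
Also, $a^s-a_i^s=(a-a_i)\sum_{j<s}a^ja_i^{s-1-j}$, and the sum lies between $0$ and $sb^{s-1}$ in the order $\preceq$. It follows that
\[
\Gamma(a^s)\preceq t^2\,\Gamma(f)\,b^{t-1}.
\]
By \eqref{e:sospi}, $\E a^t\preceq(\E a^s)^2+\kappa t^2\,\E[\Gamma(f)b^{t-1}]$. Write $K=[a]_t$. The induction hypothesis and Lemma~\ref{l:holder} give
\[
K^t\le(4\kappa t^2G)^t+\kappa t^2G\big((1+1/t)K+8tG\big)^{t-1}.
\]
If $K>16\kappa t^2G$, the right side is at most $K^t(4^{-t}+e^{3/2}/16)<K^t$. This is a contradiction.
\end{proof}

We apply this to a statistic whose mean is the gradient \eqref{e:grad}. It uses two samples, so that both factors of its matrix part are centered automatically.

\begin{lem}\label{l:stat}
Let $p$ be admissible with mean $m$, and let $U$ be as in Lemma~\ref{l:lip}. For $(x,x')\sim p\otimes p$, define
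\begin{equation}\label{e:T}
T(x,x')=\Big(\tfrac12\big(U(x)-U(x')\big)(x-x')^\top,\ U(x)\Big).
\end{equation}
Then $|T|\le6n$ and $\E T=(\E_p[U(x-m)^\top],\E_pU)$. For every power of two $t$,
\[
[\an{v,T-\E T}^2]_t\le(50\kappa\Lambda t^2)^2.
\]
The same moment bound holds for the statistic $T(x)=x$ under $p$.
\end{lem}

\begin{proof}
The norm bound and the formula for the mean are immediate. For $T(x)=x$, apply Lemma~\ref{l:sos} with $\Gamma(\an{v,x})=|v|^2$.

For \eqref{e:T}, write $v=(A,b)$, $\bar U=U(x)-U(x')$, $\bar x=x-x'$ and $f=\an{v,T}$. For each of the $2n$ coordinates,
\[
\partial_if=\tfrac12(\partial_i\bar U)^\top A\bar x+\tfrac12\bar U^\top A\,\partial_i\bar x-(\partial_i\bar U)^\top A\,\partial_i\bar x+\an{b,\partial_i[U(x)]}.
\]
Each $\partial_i\bar x$ is a signed standard basis vector. Lemma~\ref{l:lip} therefore gives
\[
\Gamma(f)\preceq2\Lambda^2|A\bar x|^2+2|A^\top\bar U|^2+8\Lambda^2|v|^2.
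\]
The vectors $A\bar x$ and $A^\top\bar U$ have mean zero, with $\Gamma(A\bar x)\preceq2|v|^2$ and $\Gamma(A^\top\bar U)\preceq2\Lambda^2|v|^2$. By Lemmas~\ref{l:holder} and~\ref{l:sos}, for every power of two $s\le t$,
\[
[\Gamma(f)]_s\le128\kappa\Lambda^2s^2+8\Lambda^2\le136\kappa\Lambda^2t^2.
\]
Applying Lemma~\ref{l:sos} to $f-\E f$ proves the claim, since $16\cdot136<50^2$.
\end{proof}

\subsection{Denoising a statistic}

The procedure $\textsc{Denoise}(T,\alpha,t,K)$ has sample access to a distribution $P$ on a cube. Its input $T$ is a statistic with values in $\R^d$ and $|T|\le T_{\max}$, where $T_{\max}\ge1$.

It draws $N=\lceil16(2T_{\max})^{4t}/\alpha\rceil$ samples, on which the statistic takes values $T_1,\dots,T_N$. It considers the matrices $W\in[0,1]^{N\times N}$ that satisfy
\begin{equation}\label{e:W}
\frac1{N^2}\sum_{i,j}W_{ij}\an{v,T_i-T_j}^{2t}\preceq(5K)^{2t}|v|^{2t}.
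\end{equation}
With $\rho_i=\frac1N\sum_jW_{ij}$, it maximizes $\frac1N\sum_i\ln\rho_i$ over these matrices, to additive error $\alpha/10$. The identity matrix is feasible, so the optimum is finite. Finally, it chooses $i\in[N]$ uniformly and returns
\[
\widehat T_i=\frac{\sum_jW_{ij}T_j}{\sum_jW_{ij}}.
\]
Condition \eqref{e:W} is a semidefinite constraint, so the running time is $\poly(N,d^t)$. The concave objective forces the solution to cover every well-behaved part of the data, in the manner of \cite{KKK19,RY20}.

\begin{lem}[Denoised points are close to the mean]\label{l:denoise}
Suppose $P\ge\alpha p'$ and $p'\le4p$, for distributions $p,p'$. Let $\mu=\E_pT$, and suppose $[\an{v,T-\mu}^2]_t\le K^2$ under $p$, where $K\ge1$ and $4^t\ge256/\alpha^3$. With probability at least $\alpha/16$, \textsc{Denoise} returns a vector within distance $48K$ of $\mu$.
\end{lem}

\begin{proof}
\emph{The sample.} Regard each sample as coming from $p'$ with probability $\alpha$, and let $I$ index those that do. By Chebyshev's inequality, the following two events hold together with probability at least $\frac12$. First, $\beta:=|I|/N\ge\alpha/2$. Second, the average over $I$ of the matrix $(T_i-\mu)^{\otimes t}((T_i-\mu)^{\otimes t})^\top$ is within one of its $p'$-expectation in Frobenius norm. Condition on these events. Since $p'\le4p$,
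\begin{equation}\label{e:emp}
\frac1{|I|}\sum_{i\in I}\an{v,T_i-\mu}^{2t}\preceq(4K^{2t}+1)|v|^{2t}\preceq5K^{2t}|v|^{2t}.
\end{equation}

\emph{Coverage.} Let $W^*$ be the indicator matrix of $I\times I$. The inequality $(a-b)^{2t}\preceq2^{2t-1}(a^{2t}+b^{2t})$ and \eqref{e:emp} show that $W^*$ satisfies \eqref{e:W}.

Let $W$ be the computed solution. Put $\rho=\beta^2/16\ge\alpha^2/64$ and $I'=\{i\in I:\rho_i\ge\rho\}$. If $|I'|\le|I|/2$, replacing $W$ by $(1-\beta/8)W+(\beta/8)W^*$ would increase the objective by at least
\[
\ln(1-\beta/8)+\tfrac\beta2\ln3\ge\beta/4>\alpha/10.
\]
Hence $|I'|>|I|/2\ge\alpha N/4$.

\emph{Accuracy.} Draw $i$ uniformly from $I'$. Then draw $j$ with probability $\pi_i(j)=W_{ij}/(N\rho_i)$, and let $\nu$ be the marginal law of $j$. For a fixed unit vector $v$, \eqref{e:W} and \eqref{e:emp} give
\[
\E\an{v,T_i-T_j}^{2t}\le\frac N{|I'|\rho}(5K)^{2t}\le(10K)^{2t},
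\qquad
\E\an{v,T_i-\mu}^{2t}\le10K^{2t}\le(2K)^{2t}.
\]
Thus $\|\an{v,T_j-\mu}\|_{L^{2t}(\nu)}\le12K$ for every unit vector $v$. Let $s=2t/(2t-1)$. H\"older's inequality gives, for each $i\in I'$,
\[
|\widehat T_i-\mu|=\sup_{|v|=1}\sum_j\pi_i(j)\an{v,T_j-\mu}\le12K\,\|\pi_i/\nu\|_{L^s(\nu)}.
\]
Since $\pi_i(j)\le1/(N\rho)$ and $\E[1/\nu(j)]\le N$, we have $\E[\pi_i(j)/\nu(j)]\le1/\rho$. Two applications of Jensen's inequality yield
\[
\E_i\|\pi_i/\nu\|_{L^s(\nu)}
\le\Big(\E\big[(\pi_i(j)/\nu(j))^{s-1}\big]\Big)^{1/s}
\le\rho^{-1/(2t)}\le2.
\]
By Markov's inequality, $|\widehat T_i-\mu|\le48K$ for at least half of the indices in $I'$. These form at least an $\alpha/8$ fraction of $[N]$. Removing the conditioning costs a factor of two.
\end{proof}

\subsection{Refining warm starts}

\begin{algorithm}[ht]
\caption{Drawing a candidate warm start}\label{a:warm}
\begin{algorithmic}[1]
\State Given $\alpha\le\frac12$, let $t$ be the least power of two with $4^t\ge256/\alpha^6$. Let $K=50\kappa\Lambda t^2$.
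\State Let $\widetilde m=\textsc{Denoise}(x\mapsto x,\alpha^2,t,K)$, using samples from $P$. Set $(J,g)=(0,0)$.
\For{$\Theta(\ln n)$ steps}
\State Let $U(x)=\tanh(J(x-\widetilde m)+g)-x$, and define $T$ by \eqref{e:T}.
\State Let $\widehat T=\textsc{Denoise}(T,\alpha^2,t,K)$, using fresh samples from $P\otimes P$.
\State Replace $(J,g)$ by the Euclidean projection of $(J,g)-\kappa^{-1}\Pi\widehat T$ onto $\mathcal D$.
\EndFor
\State Round $J$ to $J'\in\mathcal J$ using Assumption~\ref{a:class}(3). Output $p_{J',h'}$, where $h'=g-J'\widetilde m$.
\end{algorithmic}
\end{algorithm}

The next lemma makes no assumption on the rest of $P$. It is therefore also a list-decoding guarantee for a single Ising model.

\begin{lem}\label{l:warm}
Algorithm~\ref{a:warm} uses $n^{O(\ln(1/\alpha))}$ time and samples, and always outputs an admissible model. Suppose $P\ge\alpha p'$ for a distribution $p'\le2p$, where $p\in\mathcal P$. Then, with probability at least $n^{-O(\ln(1/\alpha))}$, the output is an $O(\ln^2(1/\alpha))$-warm start for $p$.
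\end{lem}

\begin{proof}
The resource bound holds because $t=\Theta(\ln(1/\alpha))$, $T_{\max}\le6n$ and $d\le n^2+n$. The vector $\widetilde m$ is an average of points of the cube. Hence $\|h'\|_\infty\le\lambda+\omega$, and the output is admissible.

We have $P\otimes P\ge\alpha^2\,p'\otimes p'$ and $p'\otimes p'\le4\,p\otimes p$. By Lemmas~\ref{l:stat} and~\ref{l:denoise}, each call to \textsc{Denoise} has error at most $48K$ with probability at least $\alpha^2/16$, conditionally on the earlier calls. All $O(\ln n)$ calls therefore succeed with probability $n^{-O(\ln(1/\alpha))}$. Assume that they do, and use the notation of Section~\ref{s:pl}.

At an iterate $\theta=(J,g)$, equation \eqref{e:grad} and Lemma~\ref{l:stat} give
\[
\Pi\,\E_{p\otimes p}T=\nabla\mathcal L\big(J,\ g+J(m-\widetilde m)\big).
\]
The gradient is $\kappa$-Lipschitz and $|m-\widetilde m|\le48K$. Therefore
\[
|\Pi\widehat T-\nabla\mathcal L(\theta)|\le48K(1+\kappa\lambda)=:E.
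\]
By Lemma~\ref{l:curv}, $\nabla\mathcal L(\theta)=Q(\theta-\theta^*)$ for a symmetric operator $Q$ with $\sigma I\preceq Q\preceq\kappa I$. Projection onto $\mathcal D$ cannot increase the distance to $\theta^*$. So the next iterate $\theta^+$ satisfies
\[
|\theta^+-\theta^*|\le(1-\sigma/\kappa)|\theta-\theta^*|+E/\kappa.
\]
The initial distance is at most $\lambda\sqrt{2n}$. After $\Theta(\ln n)$ steps, the distance is at most $1+E/\sigma=O(t^2)$.

For the final iterate, $\|J'-J^*\|_F\le2\|J-J^*\|_F+1=O(t^2)$. Also,
\[
(J^*-J')m+h^*-h'=g^*-g-J'(m-\widetilde m)
\]
has norm $O(t^2)$. These are the two conditions for a warm start.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:regimes}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Choose a mixture $P^\circ=\sum_{j=1}^k\alpha_jp_j$ with $p_j\in\mathcal P$ and
\[
e_0:=H(P,P^\circ)\le\mathrm{opt}+\ep/120.
\]
Hellinger distances between distributions are at most $\sqrt2$. For the error bound, we may therefore assume $e_0<1/40$.

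\emph{Warm starts.} Let $\Omega=\{x:P(x)\ge P^\circ(x)/4\}$. Outside $\Omega$ we have $\sqrt{P^\circ}-\sqrt P>\frac12\sqrt{P^\circ}$, so $P^\circ(\Omega^c)\le4e_0^2$. Call $j$ \emph{visible} if $\alpha_j\ge\gamma/k$ and $p_j(\Omega)\ge\frac12$. The other components have total weight at most $\gamma+8e_0^2<\frac12$.

Let $P'=\sum_j\alpha_j'p_j$ be the renormalized mixture of the visible components. Then $H(P^\circ,P')^2\le2\gamma+16e_0^2$, and so
\begin{equation}\label{e:visible}
H(P,P')\le5e_0+\sqrt{2\gamma}.
\end{equation}
For visible $j$, we have $P\ge\alpha\,p_j(\cdot\mid\Omega)$ and $p_j(\cdot\mid\Omega)\le2p_j$. Apply Lemma~\ref{l:warm} and a union bound. With probability at least $1-\delta/3$, every visible $p_j$ has an $R$-warm start $q_{\ell(j)}$ in the list, where $R=O(\ln^2(k/\ep))$.

By Lemma~\ref{l:at}(d), we can ensure \eqref{e:est} for all $\ell$ with probability at least $1-\delta/3$. For the matrices, estimate every entry of $\Sigma_\ell$ to accuracy $\tau/F$, keeping symmetry, and add $2\tau I$. On this event, every member of $\mathcal F$ has mass at most one.

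\emph{A good member of $\mathcal F$.} For each visible $j$, Lemma~\ref{l:poly} gives a polynomial $r_j=\an{c_j,\chi}$ of degree at most $D$. It satisfies
\[
H(q_{\ell(j)}r_j^2,\ p_j)\le\gamma,\qquad(1-\gamma)^2\le c_j^\top\Sigma_{\ell(j)}c_j\le(1+\gamma)^2.
\]
The coefficient bound in that lemma lets us fix $\tau=n^{-\Theta(D)}$ in advance so that $3\tau|c_j|^2\le\gamma$. Then $c_j^\top\widehat\Sigma_{\ell(j)}c_j\le1+4\gamma$. It follows that
\[
f^*=\frac1{1+4\gamma}\sum_j\alpha_j'\,\widehat q_{\ell(j)}\,r_j^2
\]
belongs to $\mathcal F$. Its mass is at least $(1-\gamma)^3/(1+4\gamma)\ge1-7\gamma$.

By joint convexity, $\sum_j\alpha_j'q_{\ell(j)}r_j^2$ is within Hellinger distance $\gamma$ of $P'$. It differs from $f^*$ by $O(\gamma)$ in $\ell_1$. With \eqref{e:visible}, this gives $H(P,f^*)\le5e_0+O(\sqrt\gamma)$.

\emph{The fit.} Apply Lemma~\ref{l:fit} with $V\le MF^2$ and with $7\gamma$ in place of $\gamma$. With probability at least $1-\delta/3$, the fitted function satisfies
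\[
H(P,\widehat f)\le30e_0+O(\sqrt\gamma).
\]
Let $f^\dagger=\sum_\ell q_\ell\cdot(\chi^\top\widehat B_\ell\chi+\gamma/M)$. It differs from $\widehat f$ by at most $2\gamma$ in $\ell_1$. Since $\sqrt P$ is a unit vector,
\[
H(\widehat P,f^\dagger)=\Big|1-\big(\textstyle\sum_xf^\dagger(x)\big)^{1/2}\Big|\le H(P,f^\dagger).
\]
Hence $H(P,\widehat P)\le2H(P,f^\dagger)\le60e_0+O(\sqrt\gamma)$. This is at most $60\,\mathrm{opt}+\ep$ when $\gamma$ is a small constant times $\ep^2$.

\emph{Running time and sampling.} We have $F\le(n+1)^D$. Line 2 takes time $Mn^{O(\ln(1/\alpha))}$. The other lines take time polynomial in $n$, $M$, $F$, $1/\tau$, $1/\gamma$ and $\ln(1/\delta)$. This gives the stated bound.

To sample from $\widehat P$, choose $\ell$ uniformly, draw $x\sim q_\ell$, and accept with probability
\[
\frac{\chi(x)^\top\widehat B_\ell\chi(x)+\gamma/M}{F/\tau+1}.
\]
This is at most one because $\tr\widehat B_\ell\le1/\tau$. An accepted point has law $\widehat P$, and each trial accepts with probability at least $a=\gamma/(M(F/\tau+1))$. Stop after $\lceil a^{-1}\ln(2/\ep)\rceil$ trials. By Lemma~\ref{l:at}(d), all the draws from the $q_\ell$ can be made with total TV error $\ep/2$ within the time bound.
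\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:regimes}]
Let $\mathcal J$ be the set of interaction matrices allowed in the given family. Take $\lambda=1+b$ in (a) and (c), and $\lambda=1+b+\Delta\beta$ in (b). Each $\mathcal J$ is closed under scaling by $[0,1]$. The operator norm is bounded by the row sums in (a) and (b). In (c), it is bounded by the spectral diameter, because $\tr J=0$. In all three cases the components belong to $\mathcal P$.

Theorem~\ref{t:known} gives Assumption~\ref{a:class}(2). Here we use that $\omega$ is bounded in (a) and (b), while (c) allows every field.

In (a) and (c), projection onto $\mathcal J$ is a convex program. In (b), give the pair $\{i,j\}$ the weight $A_{ij}^2-\max(|A_{ij}|-\beta,0)^2$. Find a subgraph of maximum weight among those of maximum degree at most $\Delta$. This is a simple $b$-matching problem, which is solvable in polynomial time \cite{Sch03}. Clip the entries of $A$ on this subgraph to $[-\beta,\beta]$, and set the others to zero. The result is a nearest point of $\mathcal J$. Theorem~\ref{t:main} now applies with $\mathrm{opt}=0$.
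\end{proof}

\appendix
\section{Proof of Lemma~\ref{l:at}}\label{s:app}

A subscript $i$ denotes conditioning on all spins other than $x_i$. Note that $(\partial_if)^2$ does not depend on $x_i$.

\paragraph{Part (a).}
Apply \eqref{e:at} to $1+sf$ and let $s\to0$. This gives $\Var f\le\kappa\sum_i\E\Var_if$, and $\Var_if\le(\partial_if)^2$. For $p\otimes p$, apply this in each factor and use the Efron--Stein inequality.

\paragraph{Part (b).}
The argument is that of Bobkov and G\"otze \cite{BG99}. Let $\pi_\pm$ be the conditional probabilities of $x_i=\pm1$, and let $f_\pm$ be the corresponding values of $f$. By Jensen's inequality and the mean value theorem,
\[
\Ent_i(e^f)\le\Cov_i(f,e^f)=\pi_+\pi_-(f_+-f_-)(e^{f_+}-e^{f_-})\le4(\partial_if)^2\,\E_ie^f.
\]
Thus $\Ent(e^{sf})\le4\kappa s^2\,\E[\Gamma(f)e^{sf}]$. Let $b=\ln\E e^{8\kappa\Gamma(f)}$. The variational formula for entropy gives
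\[
\E\big[(8\kappa\Gamma(f)-b)e^{sf}\big]\le\Ent(e^{sf}).
\]
For $0<s\le1$, these two bounds imply $\Ent(e^{sf})\le s^2b\,\E e^{sf}$. Equivalently, the derivative of $s^{-1}\ln\E e^{sf}$ is at most $b$. Integrating from $0$ to $1$ gives $\ln\E e^f-\E f\le b$.

\paragraph{Part (c).}
Applying \eqref{e:at} to $p'/p$ gives
\begin{equation}\label{e:atkl}
\KL(p'\|p)\le\kappa\sum_i\E_{p'}\KL\big(p'(\cdot\mid x_{-i})\,\|\,p(\cdot\mid x_{-i})\big).
\end{equation}
The KL divergence between single spins with fields $a$ and $b$ is at most $(a-b)^2/2$, because $(\ln\cosh)''\le1$.

\paragraph{Part (d).}
Inequality \eqref{e:atkl} holds for every distribution $p'$. By the chain rule and convexity, one step of Glauber dynamics therefore contracts the KL divergence to $p$ by a factor $1-1/(\kappa n)$. The initial divergence is at most $\poly(n)$, and Pinsker's inequality gives the sampling bound.

The normalizing constant $Z$ satisfies
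\[
\ln Z=\sum_i\ln(2\cosh h_i)+\int_0^1\E_{p_{sJ,h}}\big[\tfrac12x^\top Jx\big]\,ds.
\]
Every $p_{sJ,h}$ is admissible. The integrand is nondecreasing in $s$, and $|\frac12x^\top Jx|\le\lambda n/2$. So a Riemann sum with $O(n/\xi)$ terms, each estimated by sampling, approximates $\ln Z$ to within $\xi/2$ in the stated time. \qed

\end{document}
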